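# On the tolerance of tree-reweighted message-passing to non-submodular edges in two dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary pairwise energies, Kolmogorov and Wainwright proved that tree-reweighted (TRW) message-passing fixes variables only to optimal values, and that it solves submodular problems. They suggested that it should still fix most variables when the energy is nearly submodular. We determine how near the energy must be, in two dimensions with unit Gaussian noise in the node potentials and coupling strength $\sigma$. First, for any submodular couplings of average strength $\sigma\ge1$, TRW fixes a fraction $1-\eta$ of the variables in expectation, even after an adversarial change of the couplings of size $\exp(-C_\eta\sigma^{4/3})$ per node. Second, we prove a matching lower bound in the random grid model of their experiments. If $\sigma$ and the grid are large enough, a fraction $\exp(-c\sigma^{4/3})$ of non-submodular edges leaves almost all variables unfixed, at every fixed point.

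## 1 Introduction

Tree-reweighted message-passing [13] attempts to minimize the energy of a Markov random field through a linear programming (LP) relaxation. Its fixed points satisfy a condition called weak tree agreement (WTA). For binary variables with pairwise couplings, Kolmogorov and Wainwright [7] showed that a WTA fixed point labels a set $V^{\rm fix}$ of nodes consistently with a global minimum, and that it yields a complete minimum if every edge is submodular. They then measured the fraction $p_{\rm cor}$ of fixed nodes on random $N\times N$ grids, varying the coupling strength $\sigma$ and the proportion $\alpha$ of submodular edges. This fraction was close to one for $\alpha$ close to one, but their theorems give no lower bound on it when $\alpha<1$.

We determine how far their guarantee extends in this direction. In their grid model, with $\sigma$ large and $N\to\infty$, the fraction $p_{\rm cor}$ passes from near one to near zero at
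$$1-\alpha=\exp\big(-\Theta(\sigma^{4/3})\big).$$
The positive half (Theorem 1) needs only that the nodes form a two-dimensional array and that their potentials contain independent Gaussian noise. The mean potentials, the neighborhood system and the placement of the non-submodular edges are arbitrary. The negative half (Theorem 2) holds in exactly the model of [7]. Thus randomly placed non-submodular edges are as harmful as adversarial ones, up to the constant in the exponent.

The LP in question is equivalent to roof duality [6], so both results also describe that method. Other work gives criteria for partial optimality on a given instance [8, 11], or shows that the analogous relaxation of unweighted stable set fixes nothing on almost all graphs [10]. We know of no published two-sided estimate of the tolerance studied here.

The closest work is in probability. Aizenman and Wehr [1] proved that a random field destroys long-range order in the planar Ising ferromagnet. Ding and Wirth [3] showed that this happens at length $\exp(\Theta(\sigma^{4/3}))$, an exponent that goes back to the matching theorem of Leighton and Shor [9]. The correlation length theorem of [3] concerns equal positive nearest-neighbor couplings and centered fields. It does not cover frustration, nor the weak edges that the model of [7] contains at positive density. We use one estimate from [3, 9] (Lemma 1), and we borrow their idea of deforming a curve by thin triangles. Our argument averages over all positions and directions of a segment, which removes the need for any symmetry of the model. The combination of contours with Gaussian concentration in Theorem 2 follows [4, 5]. The additional step there is to show that non-submodular edges act as sinks for the dual flow.

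Section 2 sets up the model, and Section 3 describes the fixed nodes through a Euclidean projection. Section 4 states and proves the two theorems. Section 5 combines them for the experimental model, and Section 6 concludes.

## 2 Preliminaries

Throughout, $V=\{1,\dots,N\}^2$ and $n=N^2$. For a vector $g$ and an index set $A$ we write $g(A)=\sum_{s\in A}g_s$. The letter $C$ denotes absolute constants that may change from line to line.

**Energy functions:** Up to a constant, every binary pairwise energy has the form
$$E(\mathbf x)=-\sum_s h_s(2x_s-1)+2\sum_{(s,t)}J_{st}\,[x_s\ne x_t].\tag{1}$$
An edge $e$ is submodular exactly when $J_e\ge0$. We call the other edges *negative*.

**The random grid model:** In [7, Section 5] the graph is the four-neighbor grid, and the two potentials at each node are standard normal. An edge charges $\lambda_{st}$ for unequal labels, where $|\lambda_{st}|\sim|\mathcal N(0,\sigma^2)|$ and the sign is positive with probability $\alpha$. All choices are independent. Multiplying the energy by $\sqrt2$ gives (1) with $h_s\sim\mathcal N(0,1)$ and $J_e=\lambda_e/\sqrt2$. The density of $|J_e|$ is at most $2/\sigma$, so
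$$\mathbb E\,e^{-\theta|J_e|}\le 2/(\theta\sigma)\qquad(\theta>0).\tag{2}$$
We put $\varepsilon=1-\alpha$. As noted in [7], flipping the odd nodes exchanges $\alpha$ and $1-\alpha$, so we assume $\varepsilon\le1/2$.

**Contours:** A *contour* $\gamma$ is a simple cycle in the dual of $\mathbb Z^2$, identified with the set of edges that it crosses. Let $A_\gamma$ be the set of nodes that it surrounds. Then $|\gamma|\ge4$ and $|A_\gamma|\le|\gamma|^2$. At most $5^m$ contours of length $m$ surround a given node.

Call a random vector $\xi$ *subgaussian* if $\mathbb E e^{\langle\xi,\phi\rangle}\le e^{\|\phi\|_2^2/2}$ for all $\phi$.

**Lemma 1.** *[3, 9, 12] Let $\Lambda$ be a rectangle with sides at most $2L$, where $L\ge2$. For subgaussian $\xi$, the quantity $S(\xi)=\max_{A_\gamma\subseteq\Lambda}|\xi(A_\gamma)|/|\gamma|$ satisfies*
$$\mathbb P\big(S(\xi)>C(\log L)^{3/4}+Cx\big)\le2e^{-x^2}\qquad(x\ge0).$$

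This combines two published results. For a standard Gaussian vector $h$, the greedy lattice animal theorem of [3] gives $\mathbb ES(h)\le C(\log L)^{3/4}$. Talagrand's majorizing measure theorem and the generic chaining tail bound [12] give the following comparison. For a finite subset $T\ni0$ of the unit ball, with probability at least $1-2e^{-x^2}$,
$$\max_{\phi\in T}\langle\xi,\phi\rangle\le C\,\mathbb E\max_{\phi\in T}\langle h,\phi\rangle+Cx .$$
The lemma follows by taking $T$ to consist of $0$ and the vectors $\pm\mathbf 1_{A_\gamma}/|\gamma|$.

## 3 Tree-reweighted fixed points

**The relaxation:** Orient each edge $e=(s,t)$ arbitrarily. Let $(Dz)_e=z_s-z_t$ if $J_e\ge0$, and $(Dz)_e=z_s+z_t$ otherwise. In the LP underlying TRW, write $z_s=\tau_{s;1}-\tau_{s;0}$ for the node pseudomarginals. The probability of disagreement on an edge can range from $|z_s-z_t|/2$ to $1-|z_s+z_t|/2$. Up to a constant, the LP therefore minimizes
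$$F_J(z)=\sum_e|J_e|\,|(Dz)_e|-\langle h,z\rangle\qquad\text{over }z\in[-1,1]^V.$$

We need just one fact about message-passing, which is established in the proof of [7, Theorem 4]. *Given a WTA fixed point, let $z_s=\pm1$ encode the label of $s\in V^{\rm fix}$, and let $z_s=0$ elsewhere. Then $z$ minimizes $F_J$.* This holds for any collection of trees covering the graph.

**Flows and residuals:** Let $K=\{D^{\mathsf T}f:\ |f_e|\le|J_e|\text{ for all }e\}$. Let $g$ be the Euclidean projection of $h$ onto $K$, choose a *flow* $f$ within these bounds with $g=D^{\mathsf T}f$, and define the *residual* $r=h-g$. For $J\ge0$ this is total variation denoising, whose relation to binary energies is well known [2].

**Lemma 2.** *Fix $J$.*

*(a) If $(Dr)_e\neq0$, then $f_e=|J_e|\operatorname{sgn}(Dr)_e$.*

*(b) The vector $\operatorname{sgn}r$ minimizes $F_J$, and $F_J(z)-\min F_J\ge\sum_s(|r_s|-r_sz_s)$ for all $z\in[-1,1]^V$.*

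*(c) If $h$ is standard Gaussian, then $g$ is subgaussian, and almost surely every WTA fixed point has $V^{\rm fix}=\{s:r_s\ne0\}$.*

*Proof.* The projection $g$ maximizes $\langle r,\cdot\rangle$ over $K$, which gives (a).

For every $z$ we have $F_J(z)\ge\langle f,Dz\rangle-\langle h,z\rangle=-\langle r,z\rangle$. For $z=\operatorname{sgn}r$, each nonzero $(Dz)_e$ has the sign of $(Dr)_e$, so equality holds by (a). This proves (b).

The map $h\mapsto g$ is odd and 1-Lipschitz, so Gaussian concentration shows that $g$ is subgaussian. Finally, $\min F_J$ is concave in $h$, and $-z$ is a supergradient for every minimizer $z$. A concave function is differentiable almost everywhere, so the minimizer is almost surely unique. □

**Plateaus:** The *plateau* of a node $s$ is the set $Q_s=\{t:r_t=r_s\}$. Let $\Pi$ be the orthogonal projection that averages a vector over each plateau.

**Lemma 3.** *If $J\ge0$, then the Jacobian of $h\mapsto r$ equals $\Pi$ almost everywhere.*

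*Proof.* On a plateau $Q$, the residual equals $(h(Q)-g(Q))/|Q|$. The number $g(Q)$ is the net flow leaving $Q$. By Lemma 2(a), it is determined by the ordering, with ties, of the coordinates of $r$. On each of the finitely many sets where this ordering is constant, $r$ thus agrees with an affine map with linear part $\Pi$. Two Lipschitz maps have the same derivative almost everywhere on a set where they agree. □

## 4 Partial optimality for near-submodular energies

**A guarantee against arbitrary perturbations:** We first show that most nodes remain fixed when submodular couplings $J^0$ are changed slightly.

**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let the $h_s$, $s\in V$, be independent Gaussians with unit variance and arbitrary means. Let $J^0\ge0$ be couplings on arbitrary pairs of nodes, independent of $h$, such that for some $\sigma\ge1$*
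$$\mathbb E\sum_{(s,t)}J^0_{st}\,\|s-t\|_1\le\sigma n .$$
*Let $J$ be any real couplings, possibly depending on $h$ and $J^0$. Then any choice of WTA fixed point for $(h,J)$ satisfies*
$$\mathbb E\,|V\setminus V^{\rm fix}|\le\eta n+\exp(C_\eta\sigma^{4/3})\;\mathbb E\|J-J^0\|_1 .$$

The main step is to bound the size of the plateaus.

**Lemma 4.** *Under these assumptions, form $f,g,r$ from $(h,J^0)$. There is $M\le\exp(C'_\eta\sigma^{4/3})$, with $C'_\eta$ depending only on $\eta$, such that $\mathbb E\,\#\{s:|Q_s|>M\}\le\eta n$.*

*Proof.* We construct upper bounds on the flux of $f$ across segments of increasing length. As long as large plateaus are common, each increase of scale improves these bounds by a definite amount on average. But their average cannot become negative.

**Parameters.** Let $Z$ be standard normal with density $\varphi$, and put $\omega(t)=\mathbb P(Z>|t|)/\varphi(t)$. Then $0<\omega<2$. By Fubini's theorem, every Lipschitz function $y$ satisfies
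$$\mathbb E|y(Z)|\ge\mathbb E[y(Z)\operatorname{sgn}Z]=\mathbb E[y'(Z)\,\omega(Z)].\tag{3}$$
Choose $t_0$ with $\mathbb P(|Z|>t_0)\le\eta/8$, and let $\omega_0=\min_{|t|\le t_0}\omega(t)$. Set
$$b=\Big\lceil\frac{512}{\omega_0\eta}\Big\rceil,\qquad\beta=\frac{\omega_0\eta}{200},\qquad\delta=\Big(\frac\beta\sigma\Big)^{2/3},\qquad\ell_k=\frac1\delta\Big(\frac{2b}{\sqrt{1+\delta^2}}\Big)^k .$$
Let $k^*=\lfloor2\delta^{-2}\rfloor+1$ and $M=\delta\ell_{k^*}^2$. Since $b$ and $\beta$ depend only on $\eta$, the number $M$ has the required size. Suppose, for a contradiction, that $\mathbb E\,\#\{s:|Q_s|>M\}>\eta n$.

**A flow in the plane.** Let $\square_s$ be the unit square centered at $s$, and let $U=\bigcup_{s\in V}\square_s$. Regard $g$ as the function equal to $g_s$ on $\square_s$ and to zero outside $U$. For a region $\Delta$, write $g(\Delta)=\int_\Delta g$.

Route each $f_{st}$ along a fixed shortest lattice path. Replace a unit flow from $s$ to its right neighbor $t$ by the vector field
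$$(y_1,y_2)\mapsto\big(1-|y_1-s_1-\tfrac12|,\ 0\big)\quad\text{on }\square_s\cup\square_t ,$$
and treat vertical steps likewise. This field has divergence $\mathbf 1_{\square_s}-\mathbf 1_{\square_t}$, and its norm integrates to one. Summing gives a field $v$ with $\operatorname{div}v=g$. Summing the norms, with $J^0_{st}$ in place of $f_{st}$, gives a function $\bar v\ge|v|$ that does not depend on $h$ and has $\mathbb E\int\bar v\le\sigma n$.

For an oriented segment $I$, let $\Phi(I)$ be the flux of $v$ across $I$ from right to left.

**Recursive bounds on the flux.** A segment has *level* $k$ if its length is $\ell_k$. On a segment $I$ of level $k\ge1$, erect isosceles triangles $\Delta_+$ to the left and $\Delta_-$ to the right, each of height $\delta\ell_k/2$. Their union is a rhombus $R(I)$ of area $R_k=\delta\ell_k^2/2$.

The two equal sides of $\Delta_\pm$ form a path from the start of $I$ to its end. Cut this path into a set $\mathcal C_\pm(I)$ of $2b$ segments of level $k-1$. These $4b$ segments are the *children* of $I$. Define $W_0(I)=\int_I\bar v$, and for $k\ge1$,
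$$W_k(I)=\min\{X_+,X_-\},\qquad X_\pm=\sum_{I'\in\mathcal C_\pm(I)}W_{k-1}(I')\ \mp\ g(\Delta_\pm).$$
The divergence theorem gives $\Phi(I)=\sum_{I'\in\mathcal C_\pm(I)}\Phi(I')\mp g(\Delta_\pm)$. By induction, $W_k(I)\ge\Phi(I)$.

On the segments of a given level, let $dI$ be Lebesgue measure on the midpoint times the uniform probability measure on the direction. Passing to a specified child preserves this measure. Reversing $I$ negates $\Phi(I)$, so
$$a_k:=\frac1{n\ell_k}\int\mathbb E\,W_k(I)\,dI\ \ge0,\qquad\text{while }a_0\le\sigma.$$
Put $Y=X_--X_+$, so that $W_k=(X_++X_--|Y|)/2$. The terms $g(\Delta_+)$ and $g(\Delta_-)$ have equal integrals. Hence
$$a_k=\sqrt{1+\delta^2}\;a_{k-1}-\frac1{2n\ell_k}\int\mathbb E|Y|\,dI.\tag{4}$$

**The gain at one scale.** Fix $I$ of level $k$, with $1\le k\le k^*$, and let $\phi_s=\operatorname{area}(R(I)\cap\square_s)$ for $s\in V$. Then
$$Y=\langle g,\phi\rangle+\sum_{I'\in\mathcal C_-(I)}W_{k-1}(I')-\sum_{I'\in\mathcal C_+(I)}W_{k-1}(I').$$
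Let $H(I)$ be the sum of $\operatorname{area}(R(I')\cap U)$ over all proper descendants $I'$ of level at least one. By the recursion, $Y-\langle g,\phi\rangle$ is an $H(I)$-Lipschitz function of $g$ in the supremum norm. Since $4bR_{j-1}\le(2/b)R_j$,
$$\int H(I)\,dI\le nR_k\sum_{j\ge1}(2/b)^j\le4nR_k/b.\tag{5}$$

Let $q(I)$ count the nodes $s$ with $|Q_s|>M$ and $\square_s\subseteq R(I)$. The inradius of $R(I)$ is at least $b/(1+\delta^2)\ge2$. So $\square_s\subseteq R(I)$ whenever $s$ lies in the concentric rhombus of half the size. Our supposition therefore gives
$$\int\mathbb E\,q(I)\,dI\ge\eta nR_k/4.\tag{6}$$

Now move $h$ in the direction $\phi$. By Lemma 3, the derivative of $g$ is $\phi-\Pi\phi$, which has supremum norm at most one. At a node counted by $q(I)$ we have $\phi_s=1$ and $(\Pi\phi)_s\le R_k/M\le1/2$. Thus, almost everywhere,
$$\partial_\phi Y\ge\|\phi-\Pi\phi\|_2^2-H(I)\ge q(I)/4-H(I).$$
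Apply (3) to $Z=\langle h-\mathbb Eh,\phi\rangle/\|\phi\|_2$, conditioning on $J^0$ and on the component of $h$ orthogonal to $\phi$. Since $\|\phi\|_2^2\le R_k$ and $q(I)\le\operatorname{area}(R(I)\cap U)$, we obtain
$$\sqrt{R_k}\;\mathbb E|Y|\ge\frac{\omega_0}4\Big(\mathbb E\,q(I)-\frac\eta8\operatorname{area}(R(I)\cap U)\Big)-2H(I).$$
This inequality is trivially true when $\phi=0$. Integrating it and using (5) and (6) gives
$$\int\mathbb E|Y|\,dI\ge n\sqrt{R_k}\Big(\frac{\omega_0\eta}{32}-\frac8b\Big)\ge n\sqrt{R_k}\;\frac{\omega_0\eta}{64}.$$

Equation (4) now yields
$$a_k\le(1+\delta^2/2)\,a_{k-1}-\beta\sqrt\delta .$$
Our choice of $\delta$ makes $\delta^2\sigma=\beta\sqrt\delta$. By induction, $a_k\le\sigma(1-k\delta^2/2)$ for all $k\le k^*$. Hence $a_{k^*}<0$, a contradiction. □

*Proof of Theorem 1.* Let $r$ be the residual for $(h,J^0)$. On the cube we have $|F_J-F_{J^0}|\le2\|J-J^0\|_1$. The vector $z$ of a WTA fixed point minimizes $F_J$, so it minimizes $F_{J^0}$ to within $4\|J-J^0\|_1$. Lemma 2(b) gives $\sum_{s\notin V^{\rm fix}}|r_s|\le4\|J-J^0\|_1$. Therefore, for every $y>0$,
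$$|V\setminus V^{\rm fix}|\le\#\{s:|r_s|\le y\}+4\|J-J^0\|_1/y.\tag{7}$$

Take $M$ from Lemma 4, applied with $\eta/2$. By Lemma 3, $r_s$ increases with $h_s$ at rate $1/|Q_s|$. For almost every value of the other variables, the set of $h_s$ with $|r_s|\le y$ and $|Q_s|\le M$ thus has length at most $2yM$. Its probability is at most $yM$. With $y=\eta/(2M)$, the first term of (7) has expectation at most $\eta n$, and the theorem follows. □

**Remark:** For $J^0\ge0$, the set $K$ is orthogonal to the constant vectors. Adding $y$ to every $h_s$ therefore adds $y$ to every $r_s$. So the proof also shows that a uniform field of size $\exp(-C_\eta\sigma^{4/3})$ changes at most $\eta n$ spins of the ground state in expectation. This is a counterpart of the zero-temperature upper bound of [3] for inhomogeneous couplings and non-centered fields.

**A matching lower bound:** We now show that the factor $\exp(C_\eta\sigma^{4/3})$ in Theorem 1 cannot be replaced by $\exp(o(\sigma^{4/3}))$.

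**Theorem 2.** *There are absolute constants $c>0$ and $\sigma_0$ such that the following holds in the random grid model. If*
$$\sigma\ge\sigma_0,\qquad\exp(-c\sigma^{4/3})\le\varepsilon\le\tfrac12,\qquad N\ge\sigma^2/\varepsilon,$$
*then any choice of WTA fixed point satisfies $\mathbb E|V^{\rm fix}|\le\sigma^{-1/8}n$.*

*Proof.* Form $f,g,r$ from $(h,J)$, and write $w_e=|J_e|$. By Lemma 2(c), we must bound the number of nodes with $r_s\neq0$. All estimates below are for sufficiently large $\sigma$.

**Many negative edges.** Suppose first that $\varepsilon\ge\sigma^{-1/4}$. Partition the grid into rectangles with sides between $\ell=\lceil\sigma^{1/6}\rceil$ and $2\ell$. Each contains at least $\ell^2/9$ disjoint four-cycles. Each such cycle is *frustrated*, meaning that it has an odd number of negative edges, with probability at least $\varepsilon$.

Call a rectangle good if it contains a frustrated cycle and all its edges have $w_e\ge\sqrt\sigma$. It fails to be good with probability at most
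$$e^{-\varepsilon\ell^2/9}+C\ell^2/\sqrt\sigma\le C\sigma^{-1/6}.$$
If $z=\operatorname{sgn}r$ is nonzero somewhere in a good rectangle, then some edge of that rectangle has $|(Dz)_e|\ge1$. Since $F_J(z)\le0$, we have $\sum_ew_e|(Dz)_e|\le\|h\|_1$. The expected number of such rectangles is thus at most $n/\sqrt\sigma$. Altogether, $\mathbb E|V^{\rm fix}|\le C\sigma^{-1/6}n$.

**Few negative edges.** From now on, $\varepsilon<\sigma^{-1/4}$. Set
$$L=\lceil\sigma^2/\varepsilon\rceil,\qquad m_0=\lceil(\log\sigma)^2\rceil,\qquad\rho=\max\{\sigma^{-1},\varepsilon^{1/3}\},\qquad\kappa=\rho\sigma .$$
Then $\rho\le\sigma^{-1/12}$, $\kappa\ge1$, and both $\varepsilon$ and $2^{-m_0}$ are at most $\rho^3$.

Partition the grid into rectangles with sides between $L$ and $2L$. Fix one of them, $\Lambda$, and let $P=\{s\in\Lambda:r_s>0\}$. By the symmetry $h\mapsto-h$, it suffices to prove
$$\mathbb E|P|\le Cm_0^4\,\sigma^{-1/6}\,|\Lambda|.\tag{8}$$
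For uniformity of notation, give the edges of $\mathbb Z^2$ outside the grid independent dummy couplings with the same law, and put $f_e=0$ on them.

**Three kinds of contour.** A contour is *short* if $|\gamma|\le m_0$. A longer contour is *strong* if the signed sum $J(\gamma)$ is at least $\sigma|\gamma|/200$, and *weak* otherwise.

By (2), and because $\varepsilon$ is small, $\mathbb Ee^{-200J_e/\sigma}\le1/50$. A contour of length $m>m_0$ is therefore weak with probability at most $(e/50)^m$. Let $\nu'_s$ count the weak contours surrounding $s$. Summing over contours, with the coupling of any one edge $e$ held fixed, gives
$$\mathbb E[\nu'_s\mid J_e]\le C\exp(200w_e/\sigma)\,2^{-m_0}.\tag{9}$$
The variable $w_e/\sigma$ has a fixed law with Gaussian tails, so the exponential factor has bounded moments.

Orient the dual edges on the boundary of $P$ so that $P$ lies to their left. In-degree equals out-degree at each dual vertex, so these edges split into edge-disjoint directed contours $\gamma_i$. Put $A_i=A_{\gamma_i}$, with $\pi_i=1$ for counterclockwise contours and $\pi_i=-1$ for the others. Across an edge of $\gamma_i$, the functions $\pi_i\mathbf 1_{A_i}$ and $\mathbf 1_P$ have the same jump. Hence $\mathbf 1_P=\sum_i\pi_i\mathbf 1_{A_i}$. Define
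$$u=\sum_{\gamma_i\text{ strong}}\pi_i\mathbf 1_{A_i},\qquad\Gamma=\bigcup_{\gamma_i\text{ strong}}\gamma_i,\qquad\chi_e=[e\in\Gamma].$$
The function $u$ is integer-valued, vanishes outside $\Lambda$, and has $|u_s-u_t|=\chi_e$ on each edge $e=(s,t)$.

Let $\nu_s$ count the short or weak $\gamma_i$ surrounding $s$. The short ones cross the horizontal ray from $s$ at distinct edges within distance $m_0$. Consequently
$$|u_s-\mathbf 1_P(s)|\le\nu_s\le m_0+\nu_s'.\tag{10}$$

**Regular edges.** Call an edge $e=(s,t)$ *regular* if:

- (i) it is at distance more than $2m_0$ from the complement of $\Lambda$;
- (ii) no other negative edge lies within distance $2m_0$ of it;
- (iii) no weak contour surrounds $s$ or $t$;
- (iv) every short contour $\gamma$ surrounding $s$ or $t$ has $|g(A_\gamma)|+2\kappa<w(\gamma\setminus\{e\})$.

Given $J$, the vector $g$ is subgaussian. With $\theta=1/(m_0\kappa)$, each short contour thus has $\mathbb E[\exp(\theta|g(A_\gamma)|+2\theta\kappa)\mid J]\le C$. By (2) and Markov's inequality, a short contour of length $m$ violates (iv) with probability at most $C(2m_0\rho)^{m-1}$, conditionally on $J_e$. Sum this over all short contours around $s$ or $t$, recalling that $m\ge4$. Add $C\varepsilon m_0^2$ for (ii), and (9) for (iii). For an edge satisfying (i), the result is
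$$\mathbb P(e\text{ is not regular}\mid J_e)\le C\exp(200w_e/\sigma)\,m_0^3\rho^3.\tag{11}$$

Let $e$ be regular, and let a short $\gamma_i$ surround $k\in\{1,2\}$ of its endpoints. Expand $\pi_ig(A_i)=\langle f,D(\pi_i\mathbf 1_{A_i})\rangle$ using Lemma 2(a).

If $J_e\ge0$, the expansion gives $\pi_ig(A_i)=w(\gamma_i)$, contrary to (iv). So $\nu$ vanishes at both ends of a regular submodular edge. Only $Cm_0L$ nodes of $\Lambda$ have an edge failing (i). By (9)–(11),
$$\mathbb E\,\nu(\Lambda)\le Cm_0^4\rho^3|\Lambda|+Cm_0^2L.\tag{12}$$

If $J_e<0$, the expansion gives $\pi_ig(A_i)=w(\gamma_i\setminus\{e\})+k\pi_if_e$, and (iv) forces $\pi_if_e<-\kappa$. If $u>\mathbf 1_P$ at an endpoint, then by (iii) a short $\gamma_i$ with $\pi_i=-1$ surrounds that endpoint. If $u<\mathbf 1_P$ there, one with $\pi_i=1$ does. For a regular negative edge, we conclude that
$$\begin{aligned}u>\mathbf 1_P\text{ at an endpoint}&\ \Longrightarrow\ f_e>\kappa,\\ u<\mathbf 1_P\text{ at an endpoint}&\ \Longrightarrow\ f_e<-\kappa.\end{aligned}\tag{13}$$

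**Negative edges absorb flow.** For $s\in\Lambda$, let $e$ join $s$ to its right neighbor, and put $\iota_s=\iota_e=[J_e\le-\sigma]$. On all other edges put $\iota_e=0$. Then $\kappa\iota_e\le w_e$. The $\iota_s$ are independent, and their common mean $\varepsilon'$ is a fixed positive multiple of $\varepsilon$.

We claim that every edge $e=(s,t)$ meeting $\Lambda$, with $s$ the left endpoint if $e$ is horizontal, satisfies
$$f_e(Du)_e\ge J_e\chi_e+\kappa\iota_e(u_s-\chi_e)-\mathrm{err}_e.\tag{14}$$
Here $\mathrm{err}_e=2w_e$ if $e$ leaves $\Lambda$, and $\mathrm{err}_e=2w_e(2+\nu_s+\nu_t)$ if $e$ is an irregular negative edge inside $\Lambda$. Otherwise $\mathrm{err}_e=0$.

For a submodular edge inside $\Lambda$, (14) is an equality by Lemma 2(a). For an edge leaving $\Lambda$, it holds because $u$ equals $\chi_e$ at the inner endpoint and zero at the outer one. For an irregular negative edge inside $\Lambda$, it follows from $|u|\le1+\nu$.

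It remains to treat a regular negative edge, where $(Du)_e=u_s+u_t$.

- If $u_s+u_t\ge2$, then both values are at least one. Either both endpoints lie in $P$, so that $f_e=w_e$, or (13) gives $f_e>\kappa$. In both cases $f_e(u_s+u_t)\ge\kappa\iota_eu_s$.
- If $u_s+u_t\in\{0,1\}$, then this sum equals $\chi_e$, and $u_s\le\chi_e$. The left side of (14) is at least $-w_e\chi_e=J_e\chi_e$.
- If $u_s+u_t<0$, then $u_s\le0$, and (13) gives $f_e<0$. The left side is positive and the right side is not.

This proves the claim.

**Summation.** Put $\xi_s=\iota_s-\varepsilon'$, which is a subgaussian vector by Hoeffding's lemma. Let $\mathrm{Err}=\sum_e\mathrm{err}_e$. Since $\Gamma$ is a disjoint union of strong contours, summing (14) gives
$$S(g)\,|\Gamma|\ \ge\ \langle g,u\rangle\ \ge\ \Big(\frac\sigma{200}-\kappa-\kappa S(\xi)\Big)|\Gamma|+\kappa\varepsilon'u(\Lambda)-\mathrm{Err}.$$
Let $\mathcal G$ be the event that $S(g)+\kappa S(\xi)+\kappa\le\sigma/200$. On $\mathcal G$, this inequality and (10) imply
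$$|P|\le\frac{\mathrm{Err}}{\kappa\varepsilon'}+\nu(\Lambda).\tag{15}$$

We now use the lower bound on $\varepsilon$. If $\kappa=1$, it gives $\kappa(\log L)^{3/4}\le2c^{3/4}\sigma$. If $\kappa>1$, then $L\le2\sigma^5$ and $\kappa(\log L)^{3/4}=o(\sigma)$. For a small enough absolute constant $c$, Lemma 1 therefore gives $\mathbb P(\mathcal G^c)\le4\exp(-\rho^{-2}/C)$.

Finally, each edge is negative with probability $\varepsilon$, so (9)–(11) yield
$$\mathbb E\,\mathrm{Err}\le C\sigma L+C\varepsilon\sigma\big(m_0^2L+m_0^4\rho^3|\Lambda|\big).$$
Inserting this and (12) into (15), we obtain
$$\frac{\mathbb E|P|}{|\Lambda|}\le\mathbb P(\mathcal G^c)+\frac C{\rho\varepsilon L}+\frac{Cm_0^2}{\rho L}+Cm_0^4\rho^2 .$$
Since $\rho\varepsilon L\ge\sigma$ and $\rho^2\le\sigma^{-1/6}$, this proves (8). □

## 5 Consequences for the experimental model

Let $p_{\rm cor}=\mathbb E|V^{\rm fix}|/n$ in the random grid model. By Lemma 2(c), it does not depend on the trees or on the fixed point reached. We can now locate its transition in terms of all three parameters varied in [7].

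**Corollary 1.** *For each $\eta\in(0,1)$ there are constants $\sigma_\eta$ and $C_\eta$ such that the following holds, with an absolute constant $c>0$. Let $\sigma\ge\sigma_\eta$, $N\ge\sigma^3$ and $\varepsilon=\min\{\alpha,1-\alpha\}$. Put $T=\min\{\log N,\ \sigma^{4/3}\}$. Then*
$$p_{\rm cor}\le\eta\quad\text{if }\varepsilon\ge e^{-cT},\qquad\qquad p_{\rm cor}\ge1-\eta\quad\text{if }\varepsilon\le e^{-C_\eta T}.$$

*Proof.* Take $c\le1/3$ in Theorem 2. If $\varepsilon\ge e^{-cT}$, then $\varepsilon\ge\exp(-c\sigma^{4/3})$ and $\varepsilon N\ge N^{2/3}\ge\sigma^2$. This gives the first statement.

For the second, take $J^0=|J|$. Then $\mathbb E\sum_eJ^0_e\le2\sigma n$ and $\mathbb E\|J-J^0\|_1\le3\varepsilon\sigma n$. If $T=\sigma^{4/3}$, apply Theorem 1 with $\eta/2$ and $2\sigma$.

Suppose instead that $T=\log N$. By the remark after Theorem 1, the residual $r_s$ for $(h,J^0)$ is the average of $h$ plus a variable independent of that average. The average has standard deviation $1/N$, so $\mathbb P(|r_s|\le y)\le yN$. Optimizing $y$ in (7) gives $1-p_{\rm cor}\le7\sqrt{\varepsilon\sigma N}$. For $\varepsilon\le N^{-2}$, this is at most $7/\sigma$. □

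## 6 Conclusion

In two dimensions with Gaussian noise, the success of TRW on submodular energies extends, for most variables, to a neighborhood of these energies whose radius does not shrink with the grid. On large grids at strong coupling this radius is $\exp(-\Theta(\sigma^{4/3}))$, and the random model of [7] attains it. The failure belongs to the LP relaxation, so no choice of trees or update schedule avoids it.

Our results are asymptotic in $\sigma$, and they make no numerical prediction for the moderate strengths plotted in [7]. The constant in our positive result also depends on $\eta$. We leave open whether, on large grids, $p_{\rm cor}$ jumps from zero to one at a single value of $\sigma^{-4/3}\log(1/\varepsilon)$ as $\sigma\to\infty$.
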